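# MAXIMUM ENTROPY IN WELL-CONDITIONED LAYERED NETWORKS: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum Entropy (ME) trains a layered network by maximizing the entropy of its output, in the hope of making the output components independent. We ask how much mutual information remains at the global optimum. Our networks have $n$ layers of $N\ge2$ neurons with freely adaptable increasing activations. They are well-conditioned: the Jacobian from the input to any layer and its inverse are bounded by a sufficiently large constant independent of $n$. The input has a density on the unit cube that is bounded below and Hölder smooth of order $s$.

We show that the answer changes exactly at $s=N-1$. For $s\ge N-1$, the mutual information left by ME decays faster than every power of $n$. For $s<N-1$, its worst-case decay is polynomial, with an exponent between $2s/(N-1-s)$ and $4s/(N-1-s)$. The same bounds hold if the mutual information is minimized directly.

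The fast networks store the density in their activations as a Reed–Muller code and decode it locally. A corresponding threshold, at $N$ derivatives, holds for approximating demixing maps that are compactly supported deformations of the identity.

## 1. INTRODUCTION

Independent component analysis looks for a transformation that makes the components of a random vector independent. Minimal Mutual Information (MMI) [1] pursues this goal directly. Maximum Entropy (ME) [2] maximizes the entropy of a bounded output instead. The two criteria are closely related when the output nonlinearities are adapted [3], and Yang and Amari [4] compared them for linear mixtures. Theis and Lang [5] asked why ME should give an independent vector in square layered networks. They studied stationarity at exact solutions, assuming that the data were mixed by such a network.

Most data are not of this form. The question then becomes quantitative: how independent can ME make the output, given the depth? Unrestricted nonlinear maps can achieve independence [6], but a layer contains only a matrix and functions of one variable.

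These networks have since been studied under the name Gaussianization. Weak convergence with growing depth is proved in [7] and [8], and rates in relative entropy for Gaussian inputs are analyzed in [9]. Constructive approximations by continuous-time networks are given in [10]. Conditioning is a central difficulty in this literature. Three coupling layers are universal in the Wasserstein distance if they may be arbitrarily ill-conditioned [11]. Well-conditioned coupling networks approximate log-concave densities after padding [12], and [13] proves a universality theorem for well-conditioned coupling blocks.

For a well-conditioned layered network, linearization suggests that each neuron corrects the density by one ridge function. Sums of $n$ arbitrary ridge functions approximate functions of smoothness $s$ at the $L^2$ rate $n^{-s/(N-1)}$ [14]. One would therefore expect a mutual information of order $n^{-2s/(N-1)}$. Much faster approximation is possible by table lookup, as in [15] and [16]. Such constructions concentrate the address of a small input cell in one neuron. A well-conditioned square network cannot do this, because each of its neurons varies across every cell at a rate bounded below.

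We show that the expected rate is nevertheless wrong for every $s$, and we find the exact smoothness at which the decay stops being polynomial. To our knowledge, neither this threshold nor a superpolynomial rate at finite smoothness was known for well-conditioned networks.

The main idea is to treat the unwanted content of a neuron as the randomness of a locally decodable code. The algebraic identity behind this is classical in the decoding of Reed–Muller codes [17], [18]. Its use with registers of arbitrary content follows Ben-Or and Cleve [19] and Cook and Mertz [20]. We combine it with Moser's flow [21] and with Lie brackets of layers, which are familiar from the control theory of networks [22]. The lower bound is a metric entropy argument in the tradition of Vitushkin and Kolmogorov [23].

## 2. THE MODEL

Let $N\ge2$ and $\Omega=[0,1]^N$. For $s>0$ write $s=k+\kappa$ with an integer $k$ and $0<\kappa\le1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $\kappa$-Hölder constants of those of order $k$. Given $B>1$, let $\mathcal P(s,B)$ be the set of probability densities $p$ on $\Omega$ with
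$$\|p\|_{C^s}\le B,\qquad p\ge 1/B .$$
The **mixed vector** $X$ has a density in this class. We assume nothing about how it was produced.

An **activation** is a $C^1$ function $\mathbb R\to\mathbb R$ with positive derivative. A **network of depth $n$** is a map
$$F=h^{(n)}\circ W^{(n)}\circ\dots\circ h^{(1)}\circ W^{(1)},$$
where $W^{(\nu)}\in \mathrm{Gl}(N)$ and each $h^{(\nu)}$ is a cartesian product of $N$ activations. Both weights and activations may be adapted to $p$. The **partial maps** of the network are
$$F_0=\mathrm{id},\quad F_1=W^{(1)},\quad F_2=h^{(1)}\circ W^{(1)},\quad\dots,\quad F_{2n}=F.$$

We write $H$ for differential entropy and $I(Y)=\sum_iH(Y_i)-H(Y)$ for mutual information. If $Y$ takes values in $(0,1)^N$, then $H(Y_i)\le0$, and so
$$0\le I(Y)\le -H(Y). \tag{1}$$

## 3. THE MAIN THEOREM

Bounding each layer separately would still allow the conditioning to deteriorate exponentially with the depth. We therefore bound all partial maps.

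**Definition 3.1.** *The **distortion** of a network is the supremum of $\|DF_l(x)\|$ and $\|DF_l(x)^{-1}\|$ over all $l$ and $x\in\Omega$. Let $\mathcal T(n,\Lambda)$ consist of the networks of depth $n$ and distortion at most $\Lambda$ whose last activations take values in $(0,1)$. For $X$ with density $p$, put*
$$I_n(p)=\inf_{F\in\mathcal T(n,\Lambda)}I(F(X)),\qquad E_n(p)=-\sup_{F\in\mathcal T(n,\Lambda)}H(F(X)).$$

Thus $I_n$ is the optimal value of MMI and $E_n$ is the entropy deficit of ME. By (1), $I_n\le E_n$. Moreover, every network whose entropy is within $\varepsilon$ of the supremum has mutual information at most $E_n(p)+\varepsilon$.

**Theorem 3.2.** *Let $N\ge2$, $s>0$ and $B>1$. There is $\Lambda_0=\Lambda_0(N,s,B)$ such that the following holds for every fixed $\Lambda\ge\Lambda_0$. All suprema are over $p\in\mathcal P(s,B)$.*

*(i) If $s\ge N-1$, then for every $a>0$,*
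$$\sup_p I_n(p)\le\sup_p E_n(p)\le C_a\,n^{-a}.$$

*(ii) If $s<N-1$, then for every $0<a<\frac{2s}{N-1-s}$,*
$$c\,n^{-\frac{4s}{N-1-s}}\le\sup_p I_n(p)\le\sup_p E_n(p)\le C_a\,n^{-a}.$$

*The constants $c,C_a>0$ do not depend on $n$. The upper bounds are achieved with $C^\infty$ activations and with weight matrices that are the identity or shears $x_i\mapsto x_i\pm x_j$.*

For example, densities with two derivatives, the smoothness assumed in [5], admit superpolynomial worst-case decay exactly when $N\le3$.

The theorem counts layers, not real parameters. The activations we construct oscillate quickly, and we do not bound their second derivatives. The theorem also concerns global optima. It makes no claim about gradient ascent, and independence alone need not identify the original sources [6].

## 4. PROOF OF THE MAIN THEOREM

We begin with the upper bounds. Here and in section 7, objects depend on a large parameter $Q$ and possibly on further indices. The symbols $O$ and $o$ refer to $Q\to\infty$ and are uniform in those indices. Their constants may depend on fixed exponents, including the accuracy exponent $K$ below.

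A smooth function $A$ on $\mathbb R^N$ has **order** $\beta$ if
$$\|\partial^\alpha A\|_\infty=O(Q^{\beta|\alpha|})\quad\text{for every multi-index }\alpha,$$
including $\alpha=0$. A network is **elementary** if its weights are identities or shears as in the theorem, and its activations are smooth with derivative $1+o(1)$ uniformly on $\mathbb R$.

A diffeomorphism $\Psi$ has **cost** $\gamma$ if for every $K$ there are elementary networks $G$ such that:

- $G$ has depth $O(Q^\gamma)$;
- the distortion of $G$, taken over all of $\mathbb R^N$, is at most $2+o(1)$;
- $\|G-\Psi\|_{C^1(\mathbb R^N)}=O(Q^{-K})$.

The main step is the following lemma.

**Lemma 4.1.** *Let $\beta,\delta>0$. Let $w:\mathbb R^N\to\mathbb R^N$ have order $\beta$ and be supported in a fixed ball. If $|\tau|\le Q^{-N\beta-2\delta}$, then $\mathrm{id}+\tau w$ has cost $\delta$.*

Such a map can carry $Q^{N\beta}$ independent numbers, yet it needs only $O(Q^\delta)$ layers. We postpone the proof to section 7. The next lemma, which is independent of it, controls concatenation.

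**Lemma 4.2.** *Let $\Psi_1,\dots,\Psi_m$ have cost $\gamma$, and let $m$ and their second derivatives be bounded by a fixed power of $Q$. Suppose the derivatives of all maps $\Psi_j\circ\dots\circ\Psi_i$ and their inverses are bounded by $L$, where $1\le L=O(1)$. Then for every $K$, the map $\Psi_m\circ\dots\circ\Psi_1$ is within $O(Q^{-K})$ in $C^1$ of an elementary network of depth $O(mQ^\gamma)$ and distortion at most $2L+o(1)$ on $\mathbb R^N$.*

*Proof.* Concatenate networks $G_j$ approximating $\Psi_j$ within $O(Q^{-K'})$. Replace one factor at a time, keeping the later factors exact. This shows that exact and approximate trajectories differ by $O(mQ^{-K'})$.

The Jacobians of corresponding factors along the two trajectories therefore differ by at most $\eta=Q^{-K'+O(1)}$. Expanding the matrix products, the Jacobians of corresponding initial compositions differ by at most $L((1+L\eta)^m-1)$. For large $K'$ this gives the accuracy.

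Every partial map of the concatenation is a partial map of some $G_j$ composed with $G_{j-1}\circ\dots\circ G_1$. This gives the distortion. ∎

**Lemma 4.3.** *Let $Q=2^J$. For $0\le j<J$ let $v^j_t$, $0\le t\le1$, be vector fields supported in a fixed ball, piecewise continuous in $t$, with*
$$\|\partial^\alpha v^j_t\|_\infty\le C_\alpha 2^{j(|\alpha|-s-1)}\quad\text{for all }\alpha. \tag{2}$$
*Let $\Phi$ be the composition of their time-one maps in any order. For all $\varepsilon,K>0$, it is within $O(Q^{-K})$ in $C^1$ of an elementary network of depth $O(Q^{(N-1-s)_++\varepsilon})$ and distortion at most $\Lambda_1+o(1)$. Here $\Lambda_1\ge2$ depends only on $N$, $s$ and the $C_\alpha$ with $|\alpha|=1$.*

*Proof.* The Lipschitz constants in (2) are summable over $j$. By Gronwall's inequality, the flow between any two intermediate times and its inverse have derivatives bounded by a constant $L$.

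Fix $\delta>0$. For each $j$ let $\beta$ be the least positive multiple of $\delta$ with $2^j\le Q^\beta$. Only finitely many values of $\beta$ occur, and $Q^\beta\le2^jQ^\delta$. Divide the time interval of $v^j$ into
$$m_j=\big\lceil 2^{-j(s+1)}Q^{N\beta+2\delta}\big\rceil\le1+2^{j(N-1-s)}Q^{(N+2)\delta}$$
equal steps. By (2), each step has the form $\mathrm{id}+Q^{-N\beta-2\delta}w$ with $w$ of order $\beta$. It has cost $\delta$ by Lemma 4.1.

Lemma 4.2 now gives depth $O(JQ^{(N-1-s)_++(N+3)\delta})$ and $\Lambda_1=2L$. Take $\delta=\varepsilon/(N+4)$. ∎

**The upper bounds.** We construct fields satisfying (2) that preserve $\Omega$ and flatten a smoothed version of $p$.

Extend functions $f$ on $[0,1]$ to $\mathbb R$ by a linear operator bounded in both the sup norm and $C^s$, for instance by higher-order reflection and a cutoff. Let $\hat f$ be the primitive of the extension with $\hat f(0)=0$. Let $\hat f_r$ be its mollification at scale $r\le1$, using a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil s\rceil+1$ vanish.

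Fix a smooth cutoff $\vartheta$ equal to 1 near $[0,1]$, and let $r_j=r_02^{-j}$. Define $R_0f(x)=\vartheta(x)\,x\,\hat f(1)$ and, for $j\ge1$,
$$R_jf(x)=\vartheta(x)\Big[\hat f_{r_j}(x)-\hat f_{r_j}(0)+x\big(\hat f(1)-\hat f_{r_j}(1)+\hat f_{r_j}(0)\big)\Big].$$
Then $R_jf(0)=0$ and $R_jf(1)=\int_0^1f$ for all $j$. Write $R_j'f=(R_jf)'$. For $j\ge1$, Taylor's formula and the vanishing moments give
$$
\begin{aligned}
\|\partial^kR_j'f\|_\infty&\le C_k\,r_j^{-k}\|f\|_\infty,\\
\|\partial^k(R_{j+1}-R_j)f\|_\infty&\le C_k\,r_j^{s+1-k}\|f\|_{C^s},\\
\sup_{[0,1]}|R_j'f-f|&\le C\,r_j^{s}\|f\|_{C^s}.
\end{aligned} \tag{3}
$$

Let $p_j$ result from applying $R'_j$ to $p$ in each variable. Then $\int_\Omega p_j=1$. On $\Omega$ we have $p_0=1$, and $|p_j-p|\le Cr_j^s$ for $j\ge1$. Fix $r_0=r_0(N,s,B)$ so small that $p_j\ge1/(2B)$ on $\Omega$ for all $j$. After enlarging the constants, (3) also holds for $j=0$.

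Define $V^j_i$ by applying to $p$ the operator $R_{j+1}-R_j$ in variable $i$, the operator $R'_{j+1}$ in the earlier variables, and $R_j'$ in the later ones. Operators in different variables commute, so telescoping gives
$$\operatorname{div}V^j=p_{j+1}-p_j.$$
Also $V_i^j=0$ where $x_i\in\{0,1\}$. By (3), $V^j$ satisfies the bounds (2).

Choose a smooth function $\iota$ on $\mathbb R$ with $\iota(z)=1/z$ for $z\ge1/(2B)$. Put
$$\rho^j_t=(1-t)p_{j+1}+tp_j,\qquad v^j_t=\iota(\rho^j_t)V^j .$$
These fields satisfy (2) uniformly in $p$, and their flows preserve $\Omega$. On $\Omega$ we have $\partial_t\rho^j_t+\operatorname{div}(\rho^j_tv^j_t)=0$, so the time-one map of $v^j$ sends $p_{j+1}$ to $p_j$. Applying these maps in the order $j=J-1,\dots,0$ gives $\Phi$ with
$$\Phi(\Omega)=\Omega,\qquad\det D\Phi=p_J\ \text{ on }\Omega.$$

Take $G$ from Lemma 4.3 with $K=2s$. Then $G(\Omega)\subset[-\eta,1+\eta]^N$ for some $0<\eta=O(Q^{-2s})$. Append a layer with identity weights and smooth activations into $(0,1)$ that equal $(z+2\eta)/(1+4\eta)$ on $[-\eta,1+\eta]$. For large $Q$, the resulting network $F$ has distortion at most $\Lambda_0:=\Lambda_1+1$. Its entropy deficit is
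$$
-H(F(X))=\int_\Omega p\log\frac p{\det DF}\le\int_\Omega\frac{(p-p_J)^2}{p_J}+O(Q^{-2s})=O(Q^{-2s}).
$$

Given $n$, choose the largest $Q=2^J$ allowed by the depth bound, and insert identity layers as needed. We obtain
$$\sup_pE_n(p)=O\big(n^{-2s/((N-1-s)_++\varepsilon)}\big)\quad\text{for every }\varepsilon>0.$$
The finitely many small $n$ are covered by a layer of slope $1/2$ on $[0,1]$. This proves both upper bounds.

**The lower bound.** Let $x^*$ be the centre of $\Omega$, and put $\Omega'=[\frac14,\frac34]^N$ and $\bar F=F-F(x^*)$. Constants may now depend on $\Lambda$.

**Lemma 4.4.** *For $0<\eta\le1/8$, the networks of depth $n$ and distortion at most $\Lambda$ can be divided into at most $\exp(Cn^2/\eta)$ classes such that $|\bar F-\bar G|\le\eta$ on $\Omega'$ whenever $F$ and $G$ are in the same class.*

*Proof.* Centre all partial maps by setting $\bar F_l=F_l-F_l(x^*)$. Their values on $\Omega$ lie in the ball of radius $\Lambda\sqrt N$.

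The step from $\bar F_{l-1}$ to $\bar F_l$ is either a matrix of norm at most $\Lambda^2$ or a product of activations fixing 0. Each activation is $\Lambda^2$-Lipschitz on the interval of values that it receives from $\Omega$. Extend it by constants outside this interval.

Put $\eta'=\eta/(2n\Lambda^2)$. By rounding matrix entries, and function values on a grid, we divide the possible steps into $\exp(C/\eta')$ classes whose members differ by at most $\eta'$ on the ball. For $2n$ steps this gives $\exp(Cn^2/\eta)$ classes.

Let $F,G$ be in the same class and $x\in\Omega'$. Starting with $x_0=x$, we construct points $x_l$ with
$$\bar F_l(x_l)=\bar G_l(x),\qquad |x_l-x|\le l\Lambda\eta'\le1/8.$$
Given $x_{l-1}$, the $l$-th steps of both networks receive the same input. Hence $|\bar F_l(x_{l-1})-\bar G_l(x)|\le\eta'$. The segment between these two values lifts under $\bar F_l$ to a path from $x_{l-1}$. This path has length at most $\Lambda\eta'$ and so stays in $\Omega$. Let $x_l$ be its endpoint.

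Finally, $|\bar F(x)-\bar G(x)|\le\Lambda|x-x_{2n}|\le\eta$. ∎

Let $s<N-1$, and divide $\Omega'$ into $M^N$ equal cubes. Let $\varphi_k$ be a copy of a fixed nonzero smooth bump of mean zero, dilated to have its support inside the $k$-th cube. For a small constant $c_0$, all the densities
$$p_\epsilon=1+c_0M^{-s}\sum_k\epsilon_k\varphi_k,\qquad\epsilon_k=\pm1,$$
belong to $\mathcal P(s,B)$. By the Gilbert–Varshamov bound, there are at least $\exp(M^N/8)$ sign vectors that differ pairwise in at least a quarter of their entries.

Assign an arbitrary network $F\in\mathcal T(n,\Lambda)$ to each of these vectors. Let $\pi$ be the product of the marginal laws of $\bar F(X)$, where $X$ has density $p_\epsilon$.

Refine the classes of Lemma 4.4 by recording the marginal distribution functions on a grid of mesh $\eta$, rounded to multiples of $\eta$. By monotonicity there are at most $\exp(C/\eta)$ records. Equal records give product laws at Wasserstein distance at most $C\eta$. Put $\eta=c_1M^{-s-1}$, with $c_1$ to be chosen. If
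$$Cn^2/\eta<M^N/8, \tag{4}$$
two sign vectors $\epsilon\ne\epsilon'$ fall into the same refined class. Denote their networks by $F,F'$, their product laws by $\pi,\pi'$, and their output mutual informations by $I,I'$.

The function $T=\sum_k(\epsilon_k-\epsilon'_k)\varphi_k$ satisfies
$$\int T\,(p_\epsilon-p_{\epsilon'})=c_0M^{-s}\int T^2\ge cM^{-s}.$$
Let $\Theta=T\circ\bar F^{-1}$ and $\Theta'=T\circ\bar F'^{-1}$, extended by zero. Both are bounded by $C$ and are $CM$-Lipschitz on $\mathbb R^N$.

At a point $y=\bar F'(x)$ with $x\in\Omega'$ we have $\Theta'(y)=\Theta(\bar F(x))$, so $|\Theta(y)-\Theta'(y)|\le CM\eta$. The same bound holds on $\bar F(\Omega')$, and elsewhere both functions vanish.

By Pinsker's inequality, $\int Tp_\epsilon$ differs from $\int\Theta\,d\pi$ by at most $C\sqrt I$, and likewise for $\epsilon'$. Consequently
$$cM^{-s}\le C\big(\sqrt I+\sqrt{I'}+M\eta\big).$$
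For small $c_1$ this forces $\max(I,I')\ge c_2M^{-2s}$. Condition (4) holds for $M=\lceil C_1n^{2/(N-1-s)}\rceil$ with $C_1$ large. Since the networks were assigned arbitrarily,
$$\sup_pI_n(p)\ge c\,n^{-4s/(N-1-s)}.$$
This completes the proof of Theorem 3.2. ∎

## 5. GENERALIZATIONS

Suppose $X=\mu(S)$ is a nonlinear mixture of independent sources. One can also ask how well the networks approximate the true demixing map $\Phi=\mu^{-1}$. Here the threshold lies at $N$ derivatives.

Call a diffeomorphism of $\mathbb R^N$ a **deformation** if it is joined to the identity by a $C^1$-continuous path of diffeomorphisms that are the identity outside a fixed ball.

**Theorem 5.1.** *Let $N\ge2$ and $s>0$, and let $\Phi$ be a deformation of class $C^{s+1}$. There are networks $F$ of depth $n$, with distortion bounded independently of $n$, such that $\|F-\Phi\|_\infty=O(n^{-a})$. Here $a>0$ is arbitrary if $s+1\ge N$, and otherwise any $a<\frac{s+1}{N-1-s}$ is allowed.*

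*If $s+1<N$, fix $\Lambda$ and a $C^{s+1}$ ball around the identity. For every $n$, this ball contains a deformation at uniform distance at least $c\,n^{-2(s+1)/(N-1-s)}$ on $\Omega$ from all networks of depth $n$ and distortion at most $\Lambda$.*

*Proof.* For $j\ge1$, let $\Phi_j$ be the mollification of $\Phi$ at scale $r_02^{-j}$, with vanishing moments as above. Then $\|\Phi-\Phi_j\|_\infty=O(2^{-j(s+1)})$, and $\Phi_{j+1}-\Phi_j$ satisfies (2).

For small $r_0$, the maps $\Phi_{j,t}=(1-t)\Phi_j+t\Phi_{j+1}$ are uniformly bi-Lipschitz diffeomorphisms. Their derivatives of order $k\ge1$, and those of their inverses, are $O(2^{j(k-1)})$. Hence
$$v_t^j=(\Phi_{j+1}-\Phi_j)\circ\Phi_{j,t}^{-1}$$
satisfies (2). Its time-one map is $\Phi_{j+1}\circ\Phi_j^{-1}$.

For small $r_0$, mollifying the given path at scale $r_0/2$ and making it piecewise linear in time produces a field $v^0$ with time-one map $\Phi_1$. Lemma 4.3 now applies to $\Phi_J$ and proves the upper bound.

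For the lower bound, consider the $2^{M^N}$ deformations
$$\mathrm{id}+c_0M^{-s-1}\sum_k\epsilon_k\varphi_k\,e_1,$$
where $e_1$ is the first unit vector. On $\Omega'$ they are $cM^{-s-1}$ apart, even modulo constants. Apply Lemma 4.4 with the same choices of $\eta$ and $M$ as before. If each deformation were within $\eta$ of a network, two of these networks would share a class. For small $c_1$ this contradicts the separation. ∎

## 6. CONCLUSION

For well-conditioned square networks with adaptive activations, and Hölder densities bounded below on a cube, ME and MMI have the same smoothness threshold. From $N-1$ derivatives on, their global optima approach independence faster than any power of the depth. With fewer derivatives, neither does so in the worst case.

Below the threshold we have determined the exponent only up to a factor of two, and its exact value remains open. It also remains open whether a practical learning rule can reach these rates.

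## 7. APPENDIX: PROOF OF LEMMA 4.1

For a scalar function $A$, let $\exp(\tau A)$ denote the time-$\tau$ map of the vector field $A\partial_1$. Let $\mathcal A(\beta,\gamma)$ be the class of functions $A$ of order $\beta$ such that, for every $\beta'>\beta$, the maps $\exp(\tau A)$ with $|\tau|\le Q^{-\beta'}$ have cost $\gamma$. These classes increase with $\beta$ and $\gamma$. Since $\beta'$ is arbitrary, times $O(Q^{-\beta'})$ are covered as well.

**Lemma 7.1.**

*(a) A function of a single coordinate that has order $\beta$ belongs to $\mathcal A(\beta,0)$.*

*(b) If $A_1,\dots,A_m\in\mathcal A(\beta,\gamma)$ uniformly, $m=O(Q^\theta)$ with $\theta\ge0$, and $\sum|c_i|=O(1)$, then $\sum c_iA_i\in\mathcal A(\beta,\gamma+\theta)$.*

*(c) The class $\mathcal A(\beta,\gamma)$ is closed under multiplication.*

*(d) Let $U\in\mathcal A(\beta,\gamma)$, $\beta<\beta_1\le\beta_2$ and $|\sigma|\le Q^{-\beta_1}$. Let $\psi:\mathbb R\to\mathbb R$ have order $\beta_2$. There is $A\in\mathcal A(\beta_2,\gamma)$ such that*
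$$A(x)=\psi(x_1+\sigma U(x))$$
*whenever $U$ is constant on an open segment in direction $e_1$ containing $x$ and $x+\sigma U(x)e_1$.*

*Proof.* (a) If $A$ depends only on $x_1$, its flow is a single activation with derivative $1+o(1)$. If $A=\psi(x_j)$ with $j\ne1$, put $h=\mathrm{id}+\tau\psi$. Subtract coordinate $j$ from coordinate 1, apply $h$ to coordinate $j$, add coordinate $j$ to coordinate 1, and apply $h^{-1}$ to coordinate $j$. These two layers realize the flow exactly. A shear has norm less than 2, so the distortion bound holds.

For (b) and (c), rescale to $\tilde x=Q^\beta x$. The functions involved then have all derivatives $O(1)$, and the admissible times are $O(Q^{-\varepsilon})$ for any $\varepsilon>0$.

Consider a composition $\Psi_t$ of flows $\exp(ta_iA_i)$ with $\sum|a_i|=O(1)$. It is the time-one map of $t$ times a time-dependent field with bounded spatial derivatives. By Gronwall's inequality, all derivatives of $\Psi_t(\tilde x)-\tilde x$ in $(t,\tilde x)$ are $O(1)$ for $|t|\le1$, regardless of the number of factors.

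The Taylor series in $t$ of a flow, acting on functions, is the formal exponential of its field. Therefore an identity between products of formal exponentials modulo $t^{k+1}$ gives a $C^1$ error $O(|t|^{k+1})$ between the corresponding maps. If $|t|\le Q^{-\varepsilon}$, a fixed $k$ makes this error $O(Q^{-K})$. All subcompositions have Jacobian within $o(1)$ of the identity, so Lemma 4.2 applies with $L=1+o(1)$. It remains to supply the formal identities.

(b) For every $k$, Suzuki's formula [24] expresses $e^{t\sum X_i}$ modulo $t^{k+1}$ as a product of factors $e^{atX_i}$. Each $X_i$ occurs at most $C_k$ times, and $|a|\le C_k$, independently of the number of summands. Apply it to $X_i=c_iA_i\partial_1$.

(c) Write $[f,g]=f\partial_1g-g\partial_1f$ for the bracket of fields in direction $e_1$, and put $z=e^{i\tilde x_1}$. For integers $a,b$,
$$[z^a,[z^b,f]]=z^{a+b}\big(\partial_1^2f-ia\,\partial_1f+b(b-a)f\big).$$
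A second difference in $b$, with $a+b=k$ fixed, gives
$$4z^kf=[z^{k-1},[z,f]]-2[z^k,[1,f]]+[z^{k+1},[z^{-1},f]].$$
Direct calculation also gives
$$4i\,fg=[z^{-1}f,zg]-[zf,z^{-1}g].$$
Substitute the first of these two identities into the second, divide by $4i$ and take real parts. This writes $fg$ as a real Lie polynomial $P$, homogeneous of degree 7, in
$$f,\ g,\ 1,\ \cos\tilde x_1,\ \sin\tilde x_1,\ \cos2\tilde x_1,\ \sin2\tilde x_1.$$
The last five functions are covered by (a).

If elements generate the Lie algebra of a connected Lie group, their one-parameter subgroups generate the group. This is a case of the Rashevsky–Chow theorem [25]. In the free nilpotent group of step $k\ge7$, it expresses $e^P$ as a finite product of exponentials of multiples of the generators. Scaling the generators by $t$ gives a product formula for $e^{t^7P}$ modulo $t^{k+1}$. Use it with $t=(\tau Q^\beta)^{1/7}$, which is again an admissible time.

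(d) Let $\Gamma=\exp(\sigma U)$, with first coordinate $\Gamma_1$, and put $A=\psi(\Gamma_1)/\partial_1\Gamma_1$. Since $\partial^\alpha(\Gamma_1-x_1)=o(Q^{\beta(|\alpha|-1)})$, the function $A$ has order $\beta_2$. Moreover,
$$\exp(\tau A)=\Gamma^{-1}\circ\exp(\tau\psi(x_1))\circ\Gamma .$$
Part (a) and Lemma 4.2 give $A\in\mathcal A(\beta_2,\gamma)$. At the points specified in the statement, $\Gamma_1=x_1+\sigma U$ and $\partial_1\Gamma_1=1$. ∎

We now show that every scalar function $w$ of order $\beta>0$, supported in a fixed cube $[-R,R]^N$, satisfies
$$w\in\mathcal A(N\beta+\delta,\delta). \tag{5}$$
Choose $\theta>0$ small and an integer $d$ large, so that $\gamma:=(\beta+\theta)/d$ satisfies
$$(N+2)\theta+3\gamma\le\delta.$$
Put $M=Q^{\beta+\theta}$.

**Reduction to tables of bits.** Let $\zeta$ be smooth and supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\zeta(t-k)=1$. Glue the Taylor polynomials of degree $m$ of $w$ at the points $k/M$, $k\in\mathbb Z^N$, using the partition of unity $\prod_j\zeta(Mx_j-k_j)$. The $C^1$ error is $O(MQ^{-\theta(m+1)})$. The coefficients of the monomials $(Mx-k)^\alpha$ are $O(1)$.

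Separate positive and negative coefficients, truncate their binary expansions after $O(\log Q)$ digits, and split the indices into residue classes modulo 4. For any $K$ we obtain $\tilde w$ with $\|w-\tilde w\|_{C^1}=O(Q^{-K})$. It is a linear combination of $O(\log Q)$ functions
$$T(x)=\sum_{k\in\mathcal K_1\times\dots\times\mathcal K_N}b(k)\prod_j\phi_j(Mx_j-k_j),$$
with coefficients of total absolute value $O(1)$. Here $b(k)\in\{0,1\}$ and $\phi_j(t)=t^{\alpha_j}\zeta(t)$, and each $\mathcal K_j$ is a residue class modulo 4 intersected with $[-RM,RM]$.

Fix such a $T$, and let $\Pi$ be the same sum with all $b(k)=1$. It is a product of functions of one coordinate, so $\Pi\in\mathcal A(\beta+\theta,0)$. The boxes
$$\Omega_k=\{x:\ |Mx_j-k_j|\le1\text{ for all }j\}$$
are disjoint. On $\Omega_k$ we have $T=b(k)\Pi$, and outside the boxes both functions vanish.

**The code.** Put $\nu=\lceil(3RM)^{1/d}\rceil$ and $D=(N-1)d$. Choose a prime $q$ with $D\nu<q\le2D\nu$. Then $q\asymp Q^\gamma$.

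For $j\ge2$, embed $\mathcal K_j$ in $\{0,\dots,\nu-1\}^d$. Concatenating these digit strings and prefixing a 1 assigns to $k$ an address $u(k)\in\mathbb F_q^{D+1}$, which determines $k_2,\dots,k_N$.

For each $k_1$, interpolate $-b(k)$ by a polynomial over $\mathbb F_q$ of degree less than $\nu$ in each of the $D$ digits. Its total degree is at most $q-1$. Homogenizing with the extra variable gives a form $P_{k_1}$ of degree $q-1$ with $P_{k_1}(u(k))=-b(k)$.

The power sums $\sum_{\ell\in\mathbb F_q}\ell^m$ vanish for $0\le m<q-1$ and equal $-1$ for $m=q-1$. Hence
$$\sum_{\ell\in\mathbb F_q}P_{k_1}\big(y+\ell u(k)\big)=b(k)\qquad\text{for every }y\in\mathbb F_q^{D+1}. \tag{6}$$
The fine digits of $x_1$ will play the role of $y$. Because (6) holds for every $y$, they never have to be erased.

**Storing the code.** Put $\omega_m=qQ^{\beta+2\theta}(32q)^m$ for $0\le m\le D$. Since $q^D\asymp M^{N-1}$,
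$$\omega_D\asymp Q^{\beta_1},\qquad\beta_1:=N(\beta+\theta)+\theta+\gamma .$$
Fix an offset $o\in\{0,\frac14,\frac12,\frac34\}^{D+1}$. For $\xi\in\mathbb R$, let $y_m(\xi)$ be the integer nearest to $\omega_m\xi-o_m$, reduced modulo $q$. Put
$$\Delta(\xi)=\max_m\operatorname{dist}(\omega_m\xi-o_m,\mathbb Z).$$
Write $\langle\cdot\rangle$ for representatives in $\{0,\dots,q-1\}$. There is a function $\psi:\mathbb R\to[0,1]$ of order $\beta_1$ such that, for $k_1\in\mathcal K_1$,
$$\psi(\xi)=\frac{\langle P_{k_1}(y(\xi))\rangle}{q}\quad\text{if }|M\xi-k_1|\le\tfrac32\text{ and }\Delta(\xi)\le\tfrac13.$$
To obtain it, multiply this piecewise constant expression by fixed cutoffs in $M\xi-k_1$ and in each $\omega_m\xi-o_m$ that vanish near the jumps.

**Reading the code.** Each coordinate of $u(k)$ depends on at most one of $k_2,\dots,k_N$. For $\ell\in\mathbb F_q$, cutoffs at scale $1/M$ therefore give a function $U_\ell$ with
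$$Q^{-\beta-2\theta}U_\ell(x)=\sum_{m=0}^D\frac{\langle\ell u_m(k)\rangle}{\omega_m}\quad\text{on }\Omega_k, \tag{7}$$
which is a sum of functions of the single coordinates $x_2,\dots,x_N$, each of order $\beta+\theta$. In particular $U_\ell\in\mathcal A(\beta+\theta,0)$, and $U_\ell$ does not depend on $x_1$. By parts (d) and (b) of Lemma 7.1,
$$V(x):=\frac1q\sum_{\ell\in\mathbb F_q}\psi\big(x_1+Q^{-\beta-2\theta}U_\ell(x)\big)\in\mathcal A(\beta_1,\gamma).$$

Call $x$ *good* if $x\in\Omega_k$ for some $k$ and $\Delta(x_1)\le\frac14$. Let $x$ be good and $|\xi-x_1|<1/(32\omega_D)$. Adding the shift (7) to $\xi$ changes $\omega_m\xi$ by three contributions:

- a multiple of $q$, from the indices below $m$;
- the integer $\langle\ell u_m(k)\rangle$;
- at most $(q-1)/(32q-1)<1/32$, from the indices above $m$.

The shifted point thus has digits $y(x_1)+\ell u(k)$ and satisfies $\Delta\le\frac14+\frac2{32}<\frac13$. Its distance from $k_1/M$ is at most $(1+o(1))/M$. It follows that $V$ is constant on this segment through $x$. By (6), $q^2V(x)$ is an integer and
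$$q^2V(x)\equiv b(k)\pmod q. \tag{8}$$

**Reducing modulo $q$.** Put $\sigma=Q^{-\beta_1-\theta}$, $\lambda=2\pi q/\sigma$ and $\beta_2=\beta_1+\theta+\gamma$. Apply part (d) to $V$ and the functions $\sin\lambda\xi$ and $\cos\lambda\xi$. Its constancy condition holds at good points, because $0\le V\le1$ and $\sigma\omega_D\to0$.

By (8), we obtain $A_o,A'_o\in\mathcal A(\beta_2,\gamma)$ whose values at good points are $\sin(\lambda x_1+2\pi b(k)/q)$ and $\cos(\lambda x_1+2\pi b(k)/q)$. Since $b(k)\in\{0,1\}$, at these points
$$A_o\cos\lambda x_1-A_o'\sin\lambda x_1=b(k)\sin(2\pi/q).$$

Let $\chi(t)=\sum_{m\in\mathbb Z}\zeta(4t-4m)$ and $\chi_o(x_1)=\prod_m\chi(\omega_mx_1-o_m)$. Then $\sum_o\chi_o=1$, and $\Pi\chi_o$ vanishes at all points that are not good for the offset $o$. Therefore, on all of $\mathbb R^N$,
$$\sin(2\pi/q)\,T=\sum_o\Pi\,\chi_o\,\big(A_o\cos\lambda x_1-A'_o\sin\lambda x_1\big).$$
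The number of offsets does not depend on $Q$. By Lemma 7.1, the right side belongs to $\mathcal A(\beta_2,\gamma)$.

Now $T$ itself has order $\beta+\theta$, and $1/\sin(2\pi/q)=O(Q^\gamma)$. Rescaling time gives $T\in\mathcal A(\beta_2+\gamma,\gamma)$. Since $\beta_2+\gamma=N\beta+(N+2)\theta+3\gamma$, part (b) yields
$$\tilde w\in\mathcal A(\beta_2+\gamma,\gamma+\theta)\subset\mathcal A(N\beta+\delta,\delta).$$
These exponents do not depend on $K$. For admissible times, Gronwall's inequality shows that the flows of $w$ and $\tilde w$ differ by $Q^{-K+O(1)}$ in $C^1$. As $K$ is arbitrary, (5) follows.

**From flows to maps.** Let $\Psi=\mathrm{id}+\tau w$ be as in Lemma 4.1. By symmetry, (5) holds in every coordinate direction. Hence the composition $\Gamma$ of the time-$\tau$ maps of $w_1\partial_1,\dots,w_N\partial_N$ has cost $\delta$.

Put $t=\tau Q^\beta$, so that $|t|\le Q^{-2\delta}$. In the variable $\tilde x=Q^\beta x$, the maps $\Psi$ and $\Gamma$ agree to first order in $t$. Therefore
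$$\Psi\circ\Gamma^{-1}=\mathrm{id}+\tau t\,w^{(1)},$$
where $w^{(1)}$ has order $\beta$ and is supported in the same ball. This remainder again satisfies the hypotheses of the lemma.

For any $K$, a fixed number of repetitions leaves a remainder within $O(Q^{-K})$ of the identity in $C^1$. Discard it, and concatenate the other factors by Lemma 4.2 with $L=1+o(1)$. This shows that $\Psi$ has cost $\delta$. ∎
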